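# Stability of Continuous Traffic Equilibria under Direction Constraints: Polyhedral Cones, and All Cones up to Dimension Three

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We consider traffic flows in a bounded convex region of $\mathbb R^d$, with no flux across the boundary and with directions in a fixed closed convex cone. If the cone is polyhedral, or if $d\le 3$, we prove that the set of admissible flows is continuous in the sense of Mosco under all feasible changes of the travel demand in $L^p$, $1<p<\infty$. Equilibria for uniformly monotone costs are therefore stable, whether or not the constraints are active. In every dimension $d\ge4$ there is a cone for which stability fails, even with smooth demands.

## INTRODUCTION

On a finite network with strongly monotone costs, the traffic equilibrium depends continuously on costs and travel demands. This was proved by Dafermos and Nagurney [2]; see also Yen [5]. No assumption on the unused links is needed, because a nonempty polyhedron varies continuously with the right-hand sides of its constraints (Hoffman [4]).

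De Luca [1] raised the same question for the continuous model of Maugeri [3], where the flow is a vector field with nonnegative components and prescribed divergence. Changes of the cost are treated in [1] in general. For changes of the demand, both optimal flows are assumed to solve a linear Dirichlet problem, as they do when the sign constraints are inactive. Active constraints are the real difficulty. Unless all directions are allowed, the feasible demands have empty interior among the $L^p$ functions of zero mean, so arguments of Slater type are not available.

We solve this problem for demands distributed inside a convex region, with an arbitrary closed convex cone $C$ of permitted directions in place of the positive quadrant. The set of admissible flows is stable at every feasible demand in two cases (Theorem 1.1):

- $C$ is polyhedral, in any dimension. This covers finitely many families of parallel streets, one-way or two-way.
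- $C$ is arbitrary and $d\le3$. With time as one coordinate, this covers planar traffic whose velocity lies in any fixed compact convex set.

The continuous counterpart of the Dafermos–Nagurney theorem follows, for several classes of users and for uniformly monotone costs which may be nonlinear and asymmetric (Theorem 6.1). The bound $d\le3$ is sharp (Theorem 7.1). The results are qualitative. We do not treat a prescribed flux across the boundary, which is the datum varied in [1].

Continuous models have since been derived from dense networks [7], [8], and transport with constrained displacements has been studied for fixed marginals. Jimenez and Santambrogio [10] obtain optimal maps for planar or polyhedral constraints. Bianchini and Daneri [9] decompose cone-constrained transport along faces, and our comparison of forward and backward faces in Section 2 is related to theirs. These works do not address the stability considered here, and we know of no published result that gives it. For the convex order, the analogous stability of couplings under weak convergence already fails in the plane [11].

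The proof is by duality, and the obstacle is that the dual potentials are unbounded. In Sections 2 and 3 we divide the region into districts on which they become bounded in measure after subtraction of an increasing function that is constant along the traffic. This settles the polyhedral case. In dimension three there remain districts where traffic follows extreme rays of $C$. In Sections 4 and 5 we show that cross-sectional area is affine along such rays, and we deduce a comparison principle for the traffic densities.

## 1. - Hypotheses and preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, let $1<p<\infty$ and $q=p/(p-1)$, and let $C$ be a closed convex cone, with dual cone $C^*$. We write $x\le y$ when $y-x\in C$. Increasing functions and curves refer to this relation. For a travel demand $t\in L^p(\Omega)$ put

$$K(t)=\Big\{u\in L^p(\Omega,\mathbb R^d)\ \Big|\ u\in C\text{ a.e.},\ \int_\Omega u\cdot\nabla\phi=\int_\Omega t\phi\quad\forall\phi\in C^\infty(\mathbb R^d)\Big\}.\tag{1.1}$$

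Thus $\operatorname{div}u+t=0$, with no flux across $\partial\Omega$. By mollification, Lipschitz test functions are also allowed. We call $t$ *feasible* if $K(t)\neq\emptyset$.

THEOREM 1.1: *Assume that $C$ is polyhedral or that $d\le3$. If feasible demands $t_n$ converge to $t$ in $L^p(\Omega)$, then $t$ is feasible, and every $u\in K(t)$ is the strong $L^p$ limit of a sequence $u_n\in K(t_n)$.*

Weak limits of elements of the sets $K(t_n)$ clearly belong to $K(t)$. Hence the theorem says that $K(t_n)\to K(t)$ in the sense of Mosco [6].

A *coupling* is a finite nonnegative measure $\pi$ on $\mathbb R^d\times\mathbb R^d$ with bounded support and absolutely continuous marginals, which we identify with their densities. It is a *plan* if it is carried by $\{x\le y\}$. We denote its mass by $|\pi|$ and set

$$\langle\phi,\pi\rangle=\int\big(\phi(y)-\phi(x)\big)\,d\pi,\qquad \int\zeta\cdot dw_\pi=\int\!\!\int_0^1\zeta\big(x+\tau(y-x)\big)\cdot(y-x)\,d\tau\,d\pi .$$

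So $w_\pi$ is the flow obtained by travelling along segments. Let $\Pi(t)$ be the set of plans with first marginal $t^-$ and second marginal $t^+$. We use three known results.

*a*) (Smirnov [12].) Every element of $K(t)$ is the sum of an element of $K(0)$ and a *loop-free* $u\in K(t)$. Loop-free means that there is a finite measure $Q$ on rectifiable curves in $\overline\Omega$, with initial and final points distributed as $t^-$ and $t^+$, such that $u\,dx$ and $|u|\,dx$ are the $Q$-integrals of the vector and scalar length measures of the curves. Since there is no cancellation, almost every curve is increasing. In particular $\Pi(t)\ne\emptyset$.

*b*) (Strassen [13].) $\Pi(t)\neq\emptyset$ if and only if $\int tm\ge0$ for every smooth increasing $m$ on $\mathbb R^d$. This form is Kantorovich duality for the cost $\operatorname{dist}(y-x,C)$.

*c*) (Agueh [14, Proposition 2.4].) Let $h$ be strictly convex and $C^1$, with $h(0)=0$ and $|z|^2\le h(z)\le\mathrm{const}\,(1+|z|^2)$. If a coupling is optimal for the cost $h(y-x)$ and its marginals are at most $L$, then its image under $x+\tau(y-x)$ has density at most $L$, for $0\le\tau\le1$.

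The next lemma uses *c*) as Santambrogio [15] does for transport densities.

LEMMA 1.2: *There is $\kappa=\kappa(p,\Omega)$ such that, if $t\in L^p(\Omega)$ and $\Pi(t)\ne\emptyset$, some $v\in K(t)$ satisfies $\|v\|_p\le\kappa\|t\|_p$.*

PROOF: Split $\pi\in\Pi(t)$ into its parts $\pi_k$, $k\in\mathbb Z$, on which $2^{k-1}<\max(t^-(x),t^+(y))\le2^k$. Couple the marginals of $\pi_k$ optimally for $|z|^2+j\operatorname{dist}(z,C)^2$, and let $j\to\infty$. A weak limit is a plan. By *c*), its flow $v_k$ satisfies $|v_k|\le D2^k$ and $\|v_k\|_1\le D|\pi_k|$, where $D=\operatorname{diam}\Omega$.

If $0\le a_k\le2^k$ and $S$ is a finite sum of the $a_k$, the terms with $2^k\le S/4$ contribute at most $S/2$. Therefore $S^p\le2\cdot4^{p-1}\sum2^{k(p-1)}a_k$. Hence $v=\sum v_k$ belongs to $K(t)$, and

$$\|v\|_p^p\le\mathrm{const}\sum_k2^{k(p-1)}|\pi_k|\le\mathrm{const}\,\|t\|_p^p .\qquad\square$$

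By weak compactness, a limit of feasible demands is feasible. This is the first assertion of Theorem 1.1.

LEMMA 1.3: *Let $t^*$ be feasible, and let $u\in L^p(\Omega,C)$ have distance greater than $\eta>0$ from $K(t^*)$. Then there are $\xi\in L^q(\Omega,\mathbb R^d)$ and $\phi,m\in C^\infty(\mathbb R^d)$, with $m$ increasing, such that*

$$\|\xi\|_q=1,\quad\nabla\phi-\xi\in C^*\text{ a.e. in }\Omega,\quad\|\phi-m\|_{L^q(\Omega)}\le\kappa+1,\quad\int t^*\phi\le\int\xi\cdot u-\eta.\tag{1.2}$$

PROOF: The set $B=\{w\in L^p(\Omega,C):\|w-u\|_p\le\eta\}$ is weakly compact, so finitely many of the equations defining $K(t^*)$ already have no common solution in $B$. Separation in finite dimension gives a smooth $\phi$ with

$$\int t^*\phi<\min_{w\in B}\int w\cdot\nabla\phi=\max\Big\{\int\xi\cdot u-\eta\|\xi\|_q\ \Big|\ \nabla\phi-\xi\in C^*\Big\}.$$

The equality is Fenchel duality, which applies because the centre of the ball lies in the cone. A maximizer $\xi$ is nonzero, since $t^*$ is feasible. We divide $\xi$ and $\phi$ by $\|\xi\|_q$.

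By the Hahn–Banach theorem and *b*), the $L^q(\Omega)$ distance of $\phi$ from the smooth increasing functions is the supremum of $-\int g\phi$ over all $g$ with $\|g\|_p\le1$ and $\Pi(g)\ne\emptyset$. For such $g$, Lemma 1.2 gives $-\int g\phi=-\int v\cdot\nabla\phi\le-\int v\cdot\xi\le\kappa$. $\square$

The last step is a directed Poincaré inequality; compare [16] for the cube.

## 2. - Decomposition into districts

Suppose that Theorem 1.1 fails for some $u\in K(t)$. Since $K(t_n)+K(0)\subset K(t_n)$, we may take $u$ loop-free. Along a subsequence there are $\xi_n,\phi_n,m_n$ satisfying (1.2) with $t^*=t_n$ and a fixed $\eta>0$. Choose $\pi_n\in\Pi(t_n)$. We may assume that $\pi_n$ converges weakly to an element of $\Pi(t)$. By (1.2),

$$0\le\langle m_n,\pi_n\rangle=\int t_nm_n\le\mathrm{const}.\tag{2.1}$$

Put $r_n=\phi_n-m_n$. The functions $|t_n|^p$ are equi-integrable. By Hölder's inequality there is thus a nondecreasing $\omega$, with $\omega(0+)=0$ and independent of $n$, such that

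$$\int\big(|r_n(x)|+|r_n(y)|\big)\,d\sigma\le\omega(|\sigma|)\tag{2.2}$$

for every coupling $\sigma$ whose marginals are at most $|t_n|$.

A Borel set $E\subset\Omega$ is a *district* if $1_E(x)=1_E(y)$ holds $\pi$-a.e. for every $\pi\in\Pi(t)$. We write $\pi^E$ for the restriction of $\pi$ to $E\times E$. Approximating $1_E$ in $L^1(|t|\,dx)$ by continuous functions with values in $[0,1]$, we obtain $\int|1_E(x)-1_E(y)|\,d\pi_n\to0$. Therefore

$$\text{the marginals of }\pi_n^E\text{ converge in }L^1\text{ to }t^-1_E\text{ and }t^+1_E.\tag{2.3}$$

A district $E$ is *parallel* to a face $F$ of $C$ if $y-x\in F$ holds $\pi^E$-a.e. for every $\pi\in\Pi(t)$. It is *tight* if it is parallel to some $F$ and there are smooth increasing functions $\psi_n$, invariant under translations by $F$, with

$$\lim_{M\to\infty}\limsup_{n\to\infty}\big|\{x\in E:|m_n-\psi_n|\ge M\}\big|=0.\tag{2.4}$$

A Borel set $\Gamma\subset\{x\le y\}$ is *rigid* if it has the following property. Whenever $(x_i,y_i)\in\Gamma$ and $x_i\le y_{i+1}$ for $i=1,\dots,k$, where $k\ge1$ and $y_{k+1}=y_1$, each vector $y_{i+1}-x_i$ lies on an extreme ray of $C$. A district $E$ is *rigid* if one rigid set carries $\pi^E$ for all $\pi\in\Pi(t)$.

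PROPOSITION 2.1: *After passing to a subsequence, $\Omega$ is, up to a null set, a countable disjoint union of tight and rigid districts. If $C$ is polyhedral, tight districts suffice.*

PROOF: If $C$ is polyhedral, let $\mathcal F$ be the family of all its faces. Otherwise $d=3$ and $C$ is pointed with nonempty interior, and we let $\mathcal F$ consist of the faces of dimension at least two. In both cases $\mathcal F$ is countable, and a face containing a member of $\mathcal F$ belongs to $\mathcal F$. For $F\in\mathcal F$ let $L_F$ be its span, and fix $a_F$ in its relative interior, with $a_F=0$ if $F$ is a subspace.

For each $F\in\mathcal F$ there is a linear map $P$ such that

$$P(L_F)=0,\qquad Pz-z\in L_F\quad\forall z,\qquad P(C)\subset C.$$

Indeed, write $F=C\cap\ker l$, with $l$ linear and nonnegative on $C$. In the polyhedral case take $Pz=P_0z+\Lambda l(z)a_F$, where $P_0$ is the orthogonal projection on $L_F^\perp$. For large $\Lambda$ we have $Pg-g\in F$ for each of the finitely many generators $g\notin F$. In the other case take $P=0$ if $F=C$, and otherwise $Pz=l(z)b$, with $b\in C$ and $l(b)=1$.

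Let $E$ be a district parallel to $F\in\mathcal F$. We shall split it into tight districts, a rigid one, and districts parallel to smaller members of $\mathcal F$. Starting from $E=\Omega$ and $F=C$, the process ends after at most $d+1$ rounds, and a diagonal subsequence serves for all the districts.

*Step 1.* For $c$ in a countable dense subset of $L_F$, put $\psi_n^c(x)=m_n(Px+c)$. This function is increasing and invariant under $L_F$. Along a subsequence, the measure of $\{x\in\Omega:|m_n-\psi_n^c|<M\}$ converges for all $c$ and all integers $M$. If $M_n\to\infty$ slowly enough, we then have, for every $c$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\big|\{x\in\Omega:M\le|m_n-\psi_n^c|<M_n\}\big|=0.\tag{2.5}$$

Let $h_n^c$ be $(m_n-\psi_n^c)/M_n$ truncated to $[-1,1]$. It is nondecreasing in the directions of $F$. For all $x\le y$ it satisfies $h_n^c(y)-h_n^c(x)\le(m_n(y)-m_n(x))/M_n$. By (2.1) and (2.3), for every $\pi\in\Pi(t)$,

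$$0\le\langle h_n^c,\pi^E\rangle=\int_Eth_n^c=\langle h_n^c,\pi_n^E\rangle+o(1)\le o(1).$$

Pass to a subsequence for which $\sum_n\int_Eth_n^c<\infty$ for all $c$. Define a Borel equivalence relation on $\mathbb R^d$ by

$$x\sim y\iff y-x\in L_F\ \text{ and }\ h_n^c(y)-h_n^c(x)\to0\text{ for all }c.$$

Then $x\sim y$ holds $\pi^E$-a.e. for every $\pi\in\Pi(t)$. Moreover, since $F$ is a face, $x\le z\le y$ and $x\sim y$ imply $x\sim z$.

*Step 2.* For $G\in\mathcal F$ with $G\subset F$, put

$$Z_G^\pm=\{x:x\pm\varepsilon a_G\sim x\text{ for some }\varepsilon>0\}.$$

If $x\le y$, $x\sim y$, and the face generated by $y-x$ contains $G$, then $y-x-\varepsilon a_G\in C$ for small $\varepsilon$. Hence

$$x\in Z_G^+,\qquad y\in Z_G^-.\tag{2.6}$$

On a line parallel to $a_G$ the equivalence classes are intervals. So $Z_G^+$ and $Z_G^-$ differ on that line by a countable set, and they coincide almost everywhere.

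Next let $x\in Z_G^-\cap Z_H^+$, and let $G'$ be the face generated by $G\cup H$. By (2.6), $x-\varepsilon a_G\in Z_{G'}^+$ for all small $\varepsilon>0$. On a line, only countably many points outside a set can be endpoints of intervals contained in it. Hence almost every such $x$ belongs to $Z_{G'}^+$. Both conclusions are trivial when $a_G=0$.

Discard these countably many null sets. Each remaining point $x$ either lies in no $Z_G^\pm$, or has a largest face $G(x)$ for which it does. Let $E_*$ be the set of points of $E$ of the first kind, and let $E_G=\{x\in E:G(x)=G\}$. In the polyhedral case $E_*$ is empty, because the smallest face is a subspace.

Let $x\le y$ be two remaining points with $x\sim y$. If $G(x)$ exists, apply (2.6) to $x-\varepsilon a_{G(x)}$ and $y$. It follows that $G(y)$ exists and contains both $G(x)$ and $y-x$. The symmetric statement holds too. Thus $E_*$ and the $E_G$ are districts, and $E_G$ is parallel to $G$.

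*Step 3.* If $x\in E_F$, the class of $x$ contains all points between $x-\varepsilon a_F$ and $x+\varepsilon a_F$, hence a neighbourhood of $x$ in $x+L_F$. So $x\sim Px+c$ for some $c$. Since $h_n^c(Px+c)=0$, we get $h_n^c(x)\to0$. The sets $\{x\in E_F:h_n^c(x)\to0\}$ are therefore districts which cover $E_F$. They are tight by (2.5), and we make them disjoint by successive differences.

Finally, $\Gamma=\{(x,y)\in E_*\times E_*:x\le y,\ x\sim y\}$ is rigid. For a cycle as in the definition we have $\sum(y_{i+1}-x_i)=\sum(y_i-x_i)\in F$, so each $y_{i+1}-x_i$ lies in $F$. The numbers $h_n^c(y_{i+1})-h_n^c(x_i)$ are then nonnegative, and their sum tends to zero. Hence $x_i\sim y_{i+1}$. By (2.6), the face generated by $y_{i+1}-x_i$ is not in $\mathcal F$, so its dimension is at most one. $\square$

## 3. - Stability with respect to the travel demand: polyhedral cones

For a district $E$, let $u_E\in K(t1_E)$ be the part of $u$ carried by the curves of $Q$ with endpoints in $E$. We shall prove, for tight and for rigid districts, that

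$$\liminf_{n\to\infty}\Big(\langle\phi_n,\pi_n^E\rangle-\int\xi_n\cdot u_E\Big)\ge0.\tag{3.1}$$

This implies Theorem 1.1. Indeed, let $E_1,E_2,\dots$ be the districts of Proposition 2.1. The plan $\sigma_n=\pi_n-\sum_{i\le k}\pi_n^{E_i}$ satisfies $\langle\phi_n,\sigma_n\rangle\ge-\omega(|\sigma_n|)$, by (2.2). Both $\lim_n|\sigma_n|$ and $\|u-\sum_{i\le k}u_{E_i}\|_p$ tend to zero as $k\to\infty$. Summing (3.1) therefore gives $\liminf\big(\int t_n\phi_n-\int\xi_n\cdot u\big)\ge0$, which contradicts (1.2).

Below, $o_M$ denotes any quantity with $\lim_{M\to\infty}\limsup_{n\to\infty}|o_M|=0$.

PROPOSITION 3.1: *Inequality (3.1) holds for every tight district.*

PROOF: Let $\theta_n$ be $\phi_n-\psi_n$ truncated to $[-M,M]$, and let $B_n=\{x\in\Omega:|\phi_n-\psi_n|\ge M\}$. By (2.4) and the bound on $\|r_n\|_q$, we have $|E\cap B_n|=o_M$.

The function $\phi_n-\theta_n$ is the median of $\phi_n-M$, $\psi_n$ and $\phi_n+M$. Outside $B_n$ it equals the increasing function $\psi_n$. Everywhere it differs by at most $|r_n|$ from the median of $m_n-M$, $\psi_n$ and $m_n+M$, which is also increasing. Applying (2.2) to the pairs with an endpoint in $B_n$, we obtain

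$$\langle\phi_n-\theta_n,\pi_n^E\rangle\ge o_M.$$

The curves carrying $u_E$ are increasing and have total displacement in $F$, so their directions lie in $F$. Hence $u_E\cdot\nabla\psi_n=0$, and (2.3) gives

$$\langle\theta_n,\pi_n^E\rangle+o(1)=\int_Et\theta_n=\int_{\Omega\setminus B_n}u_E\cdot\nabla\phi_n\ge\int_{\Omega\setminus B_n}u_E\cdot\xi_n.$$

It remains to show that $\int_{B_n}|u_E|^p=o_M$. By absolute continuity it suffices to prove $\int_{B_n}|u_E|=o_M$. The set $\{|r_n|\ge M/2\}$ contributes $o_M$. Along each curve, $m_n-\psi_n$ is monotone, so a curve meets $\{|m_n-\psi_n|\ge M/2\}$ only if one of its endpoints does. By (2.4) these curves have $Q$-measure $o_M$. Since length is $Q$-integrable, they also contribute $o_M$. $\square$

Theorem 1.1 is now proved for polyhedral cones.

## 4. - Flows along extreme rays

In this section and the next, $C\subset\mathbb R^3$ is pointed and has nonempty interior. Theorem 1.1 is invariant under linear changes of coordinates. We may therefore write points as $(s,X)$, call $s$ the time, and assume

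$$C=\{(s,sz):s\ge0,\ z\in V\},$$

where $V\subset\mathbb R^2$ is compact and convex, with $0\in\operatorname{int}V$. A *line* is a map $\ell(s)=X+sz$, and $z$ is its velocity. For a family $\mathcal G$ of lines put $\mathcal G(s)=\{\ell(s):\ell\in\mathcal G\}$. We call $\mathcal G$ *acyclic* on $[\alpha,\beta]$ if it contains no cycle $\ell_1,\dots,\ell_k,\ell_{k+1}=\ell_1$ with $\ell_{i+1}(\beta)-\ell_i(\alpha)\in(\beta-\alpha)\operatorname{int}V$ for all $i$.

The proof of the next lemma uses the double convolution of Lasry and Lions [17], and a density argument of the type introduced in [18].

LEMMA 4.1: *Let $\mathcal G$ be a Borel family of lines, acyclic on $[\alpha,\beta]$, whose velocities are extreme points of $V$. Then $\mathcal G$ has a countable Borel partition such that the area $|\mathcal H(s)|$ is affine on $[\alpha,\beta]$ for every Borel subfamily $\mathcal H$ of a part.*

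PROOF: We may take $[\alpha,\beta]=[0,1]$. Only countably many velocities are endpoints of maximal segments of $\partial V$, and bounded families with a single velocity have constant area. So assume that no velocity lies on a segment of $\partial V$.

After subdividing, $\mathcal G$ is bounded, and all vectors $\ell'(1)-\ell(0)$ with $\ell,\ell'\in\mathcal G$ lie in a small open disc. In that disc, after a rotation, $V$ coincides with the epigraph $V'$ of a convex function $f:\mathbb R\to\mathbb R$ with $f(\pm\infty)=+\infty$. Call two lines *compatible* if $\ell'(1)-\ell(0)$ and $\ell(1)-\ell'(0)$ do not both lie in $\operatorname{int}V'$. This is a closed condition.

We claim that there are nonnegative measures $\lambda_0,\lambda_1$ with the following two properties.

(i) They are carried by the set $\Sigma$ of lines which have velocity in $\partial V'$ and are compatible with every line of $\mathcal G$.

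(ii) For $0\le s\le1$, the map $\ell\mapsto\ell(s)$ takes $\lambda_s=(1-s)\lambda_0+s\lambda_1$ to Lebesgue measure on $\mathbb R^2$.

*The claim implies the lemma.* Let $\ell\in\mathcal G$ and $\ell'\in\Sigma$ have velocities $z\ne z'$. Then $]z,z'[\subset\operatorname{int}V'$, so by compatibility the lines cannot meet at a time in $]0,1[$.

Suppose they meet at time $0$, at $X$. Outside a null set of points $X$, for each rational disc $B\ni z$, the point $X$ is a density point of the initial positions of the lines of $\mathcal G$ with velocity in $B$. So there is $\tilde\ell\in\mathcal G$ with $\tilde\ell(0)=X+\varepsilon k$, where $0<\varepsilon<1$, $k$ is arbitrarily near $(z'-z)/2$, and the velocity $\tilde z$ is arbitrarily near $z$. Then $\tilde z+k$ and $z'-k$ are interior to $V'$, and hence so are $\tilde z+\varepsilon k$ and $z'-\varepsilon k$. This contradicts the compatibility of $\tilde\ell$ and $\ell'$. Time $1$ is symmetric.

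By (ii), it follows that $|\mathcal H(s)|=\lambda_s(\mathcal H)$ for $0\le s\le1$, which is affine.

*Proof of the claim.* Here $x,y$ denote real numbers. Take the first $N$ lines of a dense sequence in $\mathcal G$, and write $\ell_i(0)=(x_i,a_i)$, $\ell_i(1)=(y_i,b_i)$. By acyclicity we can number them so that $b_j-a_i\le f(y_j-x_i)$ for $j\le i$. Equality holds for $j=i$. With $A$ a bound for all the $|a_i|$, independent of $N$, put

$$g^i(x)=\max\Big(-A,\ \max_{j\le i}\big(b_j-f(y_j-x)\big)\Big).$$

Then $g^i(x_i)=a_i$. Define $g^\tau$ for $\tau\in[1,N]$ by linear interpolation. Put $g^\tau=g^1+\tau-1$ for $\tau<1$, and $g^\tau=g^N+\tau-N$ for $\tau>N$. With $f_N(x)=f(x)+x^2/N$, set

$$h_1^\tau(y)=\min_x\big(g^\tau(x)+f_N(y-x)\big),\qquad h_0^\tau(x)=\max_y\big(h_1^\tau(y)-f_N(y-x)\big),$$

$$h_s^\tau(y)=\min_x\big(h_0^\tau(x)+sf_N((y-x)/s)\big),\qquad0<s<1.$$

The last formula also holds for $s=1$, because $h_0^\tau\le g^\tau$. As a function of $\tau$, each $h_s^\tau(y)$ is nondecreasing, Lipschitz and onto $\mathbb R$. By convexity,

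$$h_{s'}^\tau(y)-h_s^\tau(x)\le(s'-s)f_N\Big(\frac{y-x}{s'-s}\Big),\qquad0\le s<s'\le1.\tag{4.1}$$

The set of pairs with $h_1^\tau(y)-h_0^\tau(x)=f_N(y-x)$ is closed and projects onto both axes. It is monotone, because $f_N$ is strictly convex. Hence it is a maximal monotone graph $\{(x(\tau,r),y(\tau,r)):r\in\mathbb R\}$, where $x,y$ are continuous, nondecreasing in $r$, and satisfy $x+y=r$. On this graph $f_N(y-x)\le\operatorname{osc}g^\tau+f(0)$, so $y-x$ is bounded independently of $\tau$ and $N$.

Let $\ell_{\tau,r}$ be the line from $(x,h_0^\tau(x))$ to $(y,h_1^\tau(y))$, and put $\zeta_s=(1-s)x+sy$. Equality holds in (4.1) along this line, and $\ell_{\tau,r}(s)=(\zeta_s,h_s^\tau(\zeta_s))$. Consequently $\tau'\mapsto h_{s'}^{\tau'}(\zeta_{s'})-h_s^{\tau'}(\zeta_s)$ has a maximum at $\tau'=\tau$. For $0<s<1$ the map $r\mapsto\zeta_s$ is a bi-Lipschitz bijection of $\mathbb R$. So, for each such $s$ and almost every $(\tau,r)$, the following derivatives exist and agree:

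$$(\partial_\tau h_s^\tau)(\zeta_s)=(\partial_\tau h_{1/2}^\tau)(\zeta_{1/2})=:\gamma(\tau,r).$$

Let $\lambda_s^N$ be the image of $\gamma\,\partial_r\zeta_s\,dr\,d\tau$ under $(\tau,r)\mapsto\ell_{\tau,r}$. It is affine in $s$. Changing variables first from $r$ to $\zeta_s$, and then from $\tau$ to $h_s^\tau$, proves (ii) for $0<s<1$. The values $s=0,1$ follow by continuity.

If $\tau\le i$, then $h_1^\tau(y)\le a_i+f_N(y-x_i)$ for all $y$. If $\tau\ge i$, then $h_1^\tau(y_i)\ge b_i$, so $b_i\le h_0^\tau(x)+f_N(y_i-x)$ for all $x$. Thus every $\ell_{\tau,r}$ is compatible with every $\ell_i$, with $f_N$ in place of $f$. The velocities are uniformly bounded, so by (ii) the measures $\lambda_0^N,\lambda_1^N$ are locally bounded. Their limits along a subsequence satisfy (i) and (ii). $\square$

Let $\Gamma$ be a bounded $\sigma$-compact rigid set. Every plan carried by a rigid set is carried by one of this kind. On each straight line of $\mathbb R^3$, take the union of the open segments $]x,y[$, $(x,y)\in\Gamma$, which it contains. We call the components of these unions *rays*, and write them as $R=\{(s,\ell_R(s)):a_R<s<b_R\}$. By a finite covering argument, the rays defined on a given compact time interval form a $\sigma$-compact family of lines.

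LEMMA 4.2: *The rays are pairwise disjoint. There are a $\sigma$-finite measure $\varkappa$ on the rays and functions $J_R$, affine and positive on $]a_R,b_R[$ and zero elsewhere, with the following properties.*

(i) *For each $s$, the map $R\mapsto\ell_R(s)$ takes $J_R(s)\varkappa$ to Lebesgue measure on the section of the rays at time $s$.*

(ii) *Let $\pi$ be a plan carried by $\Gamma$, with marginals $\mu,\nu$, and put*

$$\Phi_R(s)=\int_{-\infty}^s(\mu-\nu)(r,\ell_R(r))\,J_R(r)\,dr.$$

*For almost every $R$ we have $\Phi_R\ge0$ and $\Phi_R(b_R)=0$. Moreover $w_\pi=\rho\,(1,z)$, where on $R$ the vector $z$ is the velocity and $\rho=\Phi_R/J_R$, while $\rho=0$ off the rays.*

*In particular, two plans carried by $\Gamma$ with the same marginals have the same flow. If $\mu,\nu\le L$, then $\rho\le L(b_R-a_R)$ on almost every ray.*

PROOF: If segments $]x,y[$ and $]x',y'[$ on different lines meet, then $x\le y'$ and $x'\le y$, but $y'-x$ is not on an extreme ray. So the rays are disjoint.

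The rays with $a_R\le\alpha<\beta\le b_R$ are acyclic on $[\alpha,\beta]$. Indeed, a cycle persists when the interval is slightly shortened. Cover the shortened part of each of its rays by finitely many overlapping segments of $\Gamma$, listed backwards in time. This gives a cycle in $\Gamma$ with some $y_{i+1}-x_i\in\operatorname{int}C$, contrary to rigidity.

Assign to each ray the first rational $s_0\in\,]a_R,b_R[$ in a fixed enumeration. On families with a given $s_0$ define $\varkappa(\mathcal H)=|\mathcal H(s_0)|$. Now restrict to those rays with $a_R<\alpha<s_0<\beta<b_R$, where $\alpha,\beta$ are rational. By Lemma 4.1, the measures $\mathcal H\mapsto|\mathcal H(s)|$ are affine in $s\in[\alpha,\beta]$. Being nonnegative, they are absolutely continuous with respect to $\varkappa$. Their affine densities agree on overlaps and equal $1$ at $s_0$. This defines $J_R$ and proves (i).

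The endpoints of the rays form a null set. To see this, fix rationals $s_0<\beta$, and for $\alpha<s_0$ let $\mathcal G_\alpha$ consist of the rays with $a_R=\alpha$ and $b_R>\beta$. The sets $\mathcal G_\alpha(s_0)$ are disjoint, so they are null except for countably many $\alpha$. When $\mathcal G_\alpha(s_0)$ is null, so is $\mathcal G_\alpha(\alpha)$, by Lemma 4.1. Fubini's theorem now applies. Final points are treated in the same way.

Hence almost every pair of $\pi$ off the diagonal lies on a single ray. The mass which crosses time $s$ along a family $\mathcal H$ is therefore the integral of $\mu-\nu$ over the earlier parts of its rays, namely $\int_{\mathcal H}\Phi_R(s)\,d\varkappa$. This gives (ii). For the bound on $\rho$, compute $\Phi_R(s)$ by integrating over the side of $s$ on which $J_R\le J_R(s)$. $\square$

LEMMA 4.3: *Let $C_n$ be the cones over convex bodies $V_n\to V$. Let $\sigma_n$ be plans for $C_n$, carried by uniformly bounded sets which are rigid for $C_n$. Suppose that $\sigma_n$ converges weakly to a plan $\sigma$ carried by a rigid set for $C$, and that the marginals converge in $L^1$. Then $w_{\sigma_n}\to w_\sigma$ in $L^1$.*

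PROOF: Write $w_{\sigma_n}=\rho_n(1,z_n)$ and $w_\sigma=\rho(1,z)$. Let $k_n\to k$ be the first marginals minus the second. By dominated convergence, it suffices to prove convergence in $L^1(\mathbb R^2)$ at each fixed time $s$.

Since $\sigma$ gives no mass to pairs with an endpoint at time $s$,

$$(\mathrm{id},z_n)_\#\rho_n\rightharpoonup(\mathrm{id},z)_\#\rho.\tag{4.2}$$

The $\rho_n$ are equi-integrable. Indeed, the pairs at which both marginals are at most $L$ contribute a density at most $\mathrm{const}\cdot L$, and the other pairs have uniformly small mass when $L$ is large. Hence $\rho_n\rightharpoonup\rho$ weakly in $L^1$.

For a point $X$ with $\rho(s,X)>0$, let $\ell,J,\Phi$ belong to the ray through $(s,X)$. We rescale them so that $J(s)=1$ and $\Phi(s)=\rho(s,X)$. Define $\ell_n,J_n,\Phi_n$ similarly. Given $\varepsilon>0$, there are rationals $\alpha<s<\beta$ in the time interval of the limit ray with

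$$\Phi(\alpha)+\Phi(\beta)\le\varepsilon\Phi(s).$$

By Lusin's theorem, all but $\varepsilon$ of the mass of $\rho$ lies in finitely many disjoint compact sets $B$, on each of which $\alpha,\beta$ are constant and $z$ is continuous. Fix such a $B$. By (4.2), applied to closed sets, there are $\eta_n\to0$ such that $\int_{B\setminus B_n}\rho_n\to0$, where

$$B_n=\{X\in B:\rho_n>0,\ |z_n-z|\le\eta_n\}.$$

For almost every $X\in B_n$ we compare the two rays. On their common time interval, $g=J_n/J$ is a quotient of affine functions, hence monotone. With $e_n(r)=k_n(r,\ell_n(r))-k(r,\ell(r))$ we have

$$(\Phi_n-g\Phi)'=-g'\Phi+e_nJ_n.$$

If $g'\ge0$, integrate backwards from $s$ until time $\alpha$ or the beginning of the $n$-th ray, whichever is reached first. If $g'\le0$, integrate forwards until time $\beta$ or the end of that ray. On the interval used we have $J_n\le J$. In both cases

$$(\rho_n-\rho)(s,X)\le\Phi_n(\alpha)+\Phi_n(\beta)+\int_\alpha^\beta|e_n|\min(J_n,J)\,dr.\tag{4.3}$$

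Integrate over $B_n$. For any continuous compactly supported $\tilde k$, Lemma 4.2(i) bounds the contribution of the last term by $\|k_n-\tilde k\|_1+\|k-\tilde k\|_1+o(1)$. So this contribution tends to zero.

The integral of $\Phi_n(\alpha)$ is at most the mass of $\rho_n(\alpha,\cdot)$ in an $O(\eta_n)$-neighbourhood of the compact set $\{\ell(\alpha):X\in B\}$. By (4.2) at time $\alpha$, its upper limit is at most $\int_B\Phi(\alpha)\,dX$. The same holds for $\beta$. Therefore

$$\limsup_n\int_B(\rho_n-\rho)^+\le\varepsilon\int_B\rho.$$

Outside the sets $B$, the mass of $\rho_n$ has limit at most $\varepsilon$. Since $\varepsilon$ is arbitrary and the total masses converge, $\rho_n\to\rho$ in $L^1$. The choice of $B_n$ then gives $\rho_nz_n\to\rho z$ in $L^1$. $\square$

## 5. - Stability with respect to the travel demand: dimension three

Let $E$ be a rigid district. Denote by $\mu_n,\nu_n$ the marginals of $\pi_n^E$, and by $\mu,\nu$ their limits. Any plan with marginals $\mu,\nu$ can be completed outside $E$ to an element of $\Pi(t)$, so it is carried by the rigid set of $E$. An increasing curve whose displacement lies on an extreme ray is a segment. By Lemma 4.2, every such plan therefore has flow $u_E$.

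The plans $\pi_n^E$ need not be carried by rigid sets. We shall recouple their marginals and then move each arrival to the earliest possible time.

Choose $\varepsilon_n\in\,]0,1[$ with

$$\varepsilon_n^{1/p}\Big(1+\|\nabla\phi_n-\xi_n\|_q+\sup_\Omega|\nabla m_n|\Big)\to0.\tag{5.1}$$

Choose strictly convex bodies $V_n$ with $V\subset V_n\subset(1+\varepsilon_n)V$. Let $\|\cdot\|_n$ be their gauges and $C_n$ their cones. For $x=(s,X)$ and $y=(r,Y)$ put

$$\delta(x,y)=r-s-\|Y-X\|_n,\qquad y'=(r-\delta(x,y),\,Y).$$

Let $\Lambda=1/\varepsilon_n$, and let $\sigma_n$ minimize $\int e^{-\Lambda\delta}d\sigma$ among all couplings of $\mu_n$ and $\nu_n$. Let $\sigma_n'$ be its image under $(x,y)\mapsto(x,y')$.

LEMMA 5.1: *We have $\int\delta^-d\sigma_n=O(\varepsilon_n)$ and $\int|\delta|\,d\sigma_n\to0$. The measure $\sigma_n'$ is a plan for $C_n$ with rigid support, and its second marginal $\nu_n'$ converges to $\nu$ in $L^1$.*

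PROOF: Comparison with $\pi_n^E$ gives $\Lambda\int\delta^-d\sigma_n\le\int e^{-\Lambda\delta}d\sigma_n\le|\sigma_n|$. Consequently

$$\int\operatorname{dist}(y-x,C)\,d\sigma_n=O(\varepsilon_n).\tag{5.2}$$

Every weak limit of $\sigma_n$ is thus a plan with marginals $\mu,\nu$, and its displacements lie in $\partial C$. Hence $\int|\delta|\,d\sigma_n\to0$.

For pairs $(x_i,y_i)$ in the support of $\sigma_n$,

$$\delta(x_i,y_{i+1})=\delta(x_i,y_{i+1}')+\delta(x_{i+1},y_{i+1}).$$

If all the numbers $\delta(x_i,y_{i+1}')$ along a cycle are nonnegative, cyclical monotonicity forces them all to vanish. Since $V_n$ is strictly convex, the support of $\sigma_n'$ is rigid.

Let $U,W$ be Kantorovich potentials, mutually conjugate on a cube containing $\overline\Omega$ in its interior. In the variables $a=e^{\Lambda s}$ and $b=e^{-\Lambda r}$ they satisfy

$$U(x)+W(y)\le ab\,k,\qquad k=e^{\Lambda\|Y-X\|_n},$$

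with equality $\sigma_n$-a.e. Being minima of increasing affine functions, $U$ is concave and increasing in $a$, and $W$ is concave and increasing in $b$. Define $S(x)$ and $T(y)$ by $U_a=e^{-\Lambda S}$ and $W_b=e^{\Lambda T}$. Then $S$ is nondecreasing in $s$, and $T$ is nondecreasing in $r$.

At $\sigma_n$-almost every pair both concave functions are twice differentiable. There $U_a=bk$, $W_b=ak$ and $U_{aa}W_{bb}\ge k^2$. Since $U_{aa}=-S_s\,bk/a$ and $W_{bb}=-T_r\,ak/b$, these conditions read

$$S=s+\delta,\qquad T=r-\delta,\qquad S_s(x)\,T_r(y)\ge1.\tag{5.3}$$

Thus $\nu_n'$ is the image of $\nu_n$ under $y\mapsto(T(y),Y)$. It is absolutely continuous, because $T_r>0$ holds $\nu_n$-a.e.

Choose $\eta_n\to0$ with $\sigma_n(|\delta|>\eta_n)\to0$. By monotonicity, for each $X$ and each time interval $I$,

$$\int_{I\cap\{|S-s|\le\eta_n\}}S_s\,ds\le|I|+2\eta_n.$$

So every weak\* limit of $\min(S_s,3)1_{\{|S-s|\le\eta_n\}}$ is at most $1$, and likewise for $T$. Since the marginals converge strongly,

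$$\limsup_n\int\big(\min(S_s,3)+\min(T_r,3)-2\big)\,d\sigma_n\le0.$$

By (5.3) the integrand is nonnegative, and it is small only when $S_s$ and $T_r$ are both near $1$. Hence there are sets $A_n$, with $\int_{\Omega\setminus A_n}\nu_n\to0$, on which $T-r\to0$ and $T_r\to1$ uniformly.

Let $\tilde\nu\ge0$ be continuous with compact support. By the one-dimensional change of variables, the image of $\tilde\nu1_{A_n}$ has density at most $\tilde\nu+o(1)$, uniformly. Therefore $\limsup\|(\nu_n'-\nu)^+\|_1\le2\|\nu-\tilde\nu\|_1$. As $\tilde\nu$ is arbitrary and the masses converge, $\nu_n'\to\nu$ in $L^1$. $\square$

PROPOSITION 5.2: *Inequality (3.1) holds for every rigid district.*

PROOF: Take a subsequence which realizes the lower limit and along which $\sigma_n$ converges weakly. Then $\sigma_n'$ has the same limit, and Lemmas 4.3 and 5.1 give $w_{\sigma_n'}\to u_E$ in $L^1$.

Let $\sigma_n^1$ be the restriction of $\sigma_n$ to the pairs with

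$$y'\in\Omega,\qquad\mu_n(x)\le M,\qquad\nu_n(y)\le M,\qquad\nu_n'(y')\le M.$$

The remainder $\sigma_n^2$ has mass $o_M$. By (5.1) and (5.2), $\langle m_n,\sigma_n^2\rangle\ge o(1)$. So (2.2) gives $\langle\phi_n,\sigma_n^2\rangle\ge o_M$.

Send each pair of $\sigma_n^1$ along $[x,y']$ and then along $[y',y]$. Both segments lie in $\Omega$. Call the two resulting flows $v_n$ and $\tilde v_n$. Each is bounded by $\mathrm{const}\cdot M$. For $v_n$ this follows from Lemma 4.2. The flow $\tilde v_n$ is parallel to the time axis, and its divergence is bounded by $M$. Furthermore,

$$|v_n|\le|w_{\sigma_n'}|,\qquad\|w_{\sigma_n'}-v_n\|_1=o_M,\qquad\|\tilde v_n\|_1\le\int|\delta|\,d\sigma_n\to0.$$

For fixed $M$, both $\tilde v_n$ and $(|v_n|-|u_E|)^+$ therefore tend to zero in $L^p$. Up to such terms, $|v_n-u_E|$ is dominated by $2|u_E|$, and its $L^1$ norm is $o_M$. Hence $\|v_n+\tilde v_n-u_E\|_p=o_M$.

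The flow $v_n$ takes values in $C_n$, and the backward part of $\tilde v_n$ has mass at most $\int\delta^-d\sigma_n$. So $\operatorname{dist}(v_n+\tilde v_n,C)$ is $O(\varepsilon_n)$ in $L^1$, and $O(\varepsilon_n^{1/p})$ in $L^p$ for fixed $M$. By (1.2) and (5.1),

$$\langle\phi_n,\sigma_n^1\rangle=\int(v_n+\tilde v_n)\cdot\nabla\phi_n\ge\int(v_n+\tilde v_n)\cdot\xi_n+o(1)=\int u_E\cdot\xi_n+o_M.$$

Finally $\langle\phi_n,\pi_n^E\rangle=\langle\phi_n,\sigma_n\rangle$, because the marginals agree. Letting $M\to\infty$ gives (3.1). $\square$

This completes the proof of Theorem 1.1.

## 6. - Stability of the equilibrium with respect to cost and demand

Consider $N$ classes of users, each with its own cone and its own demand. For $t=(t^1,\dots,t^N)$, let $\mathbf K(t)$ be the product of the corresponding sets (1.1), in $\mathcal X=L^p(\Omega,\mathbb R^{dN})$. Given a cost operator $\mathcal A:\mathcal X\to\mathcal X^*$, an *equilibrium* is a solution of

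$$u^0\in\mathbf K(t),\qquad\int_\Omega\mathcal Au^0\cdot(v-u^0)\ge0\quad\forall v\in\mathbf K(t).\tag{6.1}$$

We assume that $\mathcal A$ is continuous and that, for some $\vartheta>0$ and $\gamma>1$,

$$\int_\Omega(\mathcal Au-\mathcal Av)\cdot(u-v)\ge\vartheta\|u-v\|_p^\gamma\qquad\forall u,v\in\mathcal X.\tag{6.2}$$

By the classical theory of monotone operators, (6.1) then has exactly one solution for each feasible $t$. The cost of [1] corresponds to $p=2$ and $\mathcal Au=A(x)u+f(x)$, with $A$ bounded and coercive.

THEOREM 6.1: *Assume that all the cones are polyhedral or that $d\le3$. Let feasible demands $t_n$ converge to $t$ in $L^p$. Let $\mathcal A_n,\mathcal A$ be continuous and satisfy (6.2) with the same constants, and suppose that $\mathcal A_nv_n\to\mathcal Av$ whenever $v_n\to v$. Then the equilibria $u_n^0$ for $(\mathcal A_n,t_n)$ converge in $L^p$ to the equilibrium $u^0$ for $(\mathcal A,t)$.*

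PROOF: Theorem 1.1 provides $v_n\in\mathbf K(t_n)$ with $v_n\to u^0$, and we can argue as in [6]. By (6.1) and (6.2),

$$\vartheta\|u_n^0-v_n\|_p^\gamma\le\int_\Omega\mathcal A_nv_n\cdot(v_n-u_n^0).$$

So $u_n^0$ is bounded. If a subsequence converges weakly to $\bar u$, then $\bar u\in\mathbf K(t)$, and the right-hand side tends to $\int\mathcal Au^0\cdot(u^0-\bar u)\le0$. Hence $u_n^0-v_n\to0$. $\square$

COROLLARY 6.2 (elastic demand): *Let the cones and $\mathcal A$ be as in Theorem 6.1, and let $u\mapsto t(u)$ be a continuous map from $\mathcal X$ into an $L^p$-compact set of feasible demands. Then some $u$ is the equilibrium for its own demand $t(u)$.*

PROOF: The map which sends $u$ to the equilibrium for $t(u)$ is continuous and has relatively compact range. Schauder's theorem applies. $\square$

## 7. - An example of instability

THEOREM 7.1: *Let $d\ge4$. There are a closed convex cone $C$ and feasible demands $t_n\to t$ in $C_c^\infty(\Omega)$ for which the approximation asserted in Theorem 1.1 fails for every $p$. For the total cost $\int_\Omega|u|^2$, neither the optimal flows nor the optimal values converge to those of $t$.*

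PROOF: We use the classical convex body whose extreme points do not form a closed set. Let $V\subset\mathbb R^3$ be the convex hull of the circle $\{(\cos\theta,\sin\theta,0)\}$ and the two points $(1,0,\pm1)$. Put

$$C=\{(s,sz):s\ge0,\ z\in V\}\times[0,\infty[^{\,d-4}.$$

Omitting the last $d-4$ coordinates, which are zero, set

$$e_n=(1,\cos\tfrac1n,\sin\tfrac1n,0),\qquad e^\pm=(1,1,0,\pm1),\qquad e=\tfrac12(e^++e^-).$$

Each $e_n$ spans an exposed ray of $C$, and $e_n\to e$. After a translation and a dilation, $\Omega$ contains the ball of radius $3$ about the origin. Let $\mu$ be a standard mollifier of small radius $\varepsilon$, and put

$$t_n=\mu(\cdot-e_n)-\mu,\qquad t=\mu(\cdot-e)-\mu.$$

Linear test functions show that every $u\in K(t_n)$ has $\int u=e_n$. So $u$ is almost everywhere parallel to $e_n$, and the divergence equation determines it. Thus $K(t_n)$ has the single element

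$$u_n=e_n\int_0^1\mu(\cdot-se_n)\,ds,$$

which converges uniformly to $\bar u=e\int_0^1\mu(\cdot-se)\,ds$. However, $K(t)$ also contains the flow along a broken route,

$$w=e^+\int_0^{1/2}\mu(\cdot-se^+)\,ds+e^-\int_0^{1/2}\mu(\cdot-e+se^-)\,ds\ne\bar u.$$

This proves the first assertion.

The flow $\bar u$ has mass $\sqrt2$, is supported in a tube of volume $O(\varepsilon^{d-1})$, and is $O(\varepsilon^{1-d})$ there. The mass of $w$ inside this tube is $O(\varepsilon)$. Hence, for some $c>0$,

$$\int|\bar u|^2\ge c\,\varepsilon^{1-d},\qquad\int\bar u\cdot w=O(\varepsilon^{2-d}).$$

For small $\varepsilon$ we get $\int\bar u\cdot(w-\bar u)<0$, so $\bar u$ does not solve the variational inequality for $t$. The optimal flow $u^0$ for $t$ therefore satisfies $\|u^0\|_2<\|\bar u\|_2=\lim\|u_n\|_2$. $\square$
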